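# Quadratic Convergence of a Complex Remez Algorithm under Strong Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang's one-point exchange algorithm for complex Chebyshev approximation with $n$ real parameters is known to converge quadratically when the optimal error has exactly $n+1$ nondegenerate, strictly concave extrema. We replace these assumptions by strong uniqueness of the best approximation. The price is a damped search for the new point and a longer, but bounded, sweep. Under strong uniqueness the damped algorithm converges from every start: quadratically in sweeps if the error graph is circular or the data are piecewise analytic, and superlinearly for all continuous data. The undamped algorithm has the same rates if no $n$ extreme points suffice to certify optimality. Strong uniqueness alone is not enough for it, as we show by a smooth nonpolynomial example with a circular error graph.

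**1. Introduction.** What must be true of a complex Chebyshev approximation problem for an exchange algorithm to solve it quadratically? Tang's algorithm [15] stores $n+1$ points, each with an angle, and replaces one of them per iteration. His Theorem 2 states that an error bound is squared every $n+1$ iterations. It assumes a unique best approximation, smooth data, exactly $n+1$ extreme points with positive dual weights, and a negative second derivative of the modulus of the error at each. These assumptions leave out

1. circular error graphs, that is, optimal errors of constant modulus,
2. errors with flat extrema or with more than $n+1$ extrema, and
3. data that are merely continuous.

They also give no control of the constants for the nearly circular errors that are common on the disk [16].

Tang observed quadratic convergence in circular examples. He announced a proof for problems with finitely many optimal dual solutions, and left the case of a continuum of extrema open [15, Section 6.1]. The algorithm has since been developed further [7], [17] and used extensively [13], but we know of no solution to this problem.

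We show that the obstacle is overshooting. A nearly singular set of points can produce a very poor approximant, whose extremum is then a poor point to bring in. Sections 2 and 3 describe a damping rule that prevents this. The resulting algorithm still stores $n+1$ points and makes one exchange per iteration.

Sections 4 and 5 contain the main result. If the best approximation is strongly unique, the gap $\sigma_k$ between the computed upper and lower bounds satisfies
$$\sigma_{k+N}\le\omega(\sigma_k/4)\qquad\text{for every }k\ge0 .$$
Here $\omega$ is a second-order modulus of the error norm at the optimum, and $N$ depends only on $n$, the strong uniqueness constant and the damping parameter. For a circular error graph with optimal error $h^*$, this gives $\sigma_{k+N}\le\sigma_k^2/(8h^*)$ with no smoothness assumption. Our bound on $N$ is far larger than $n+1$. Section 6 extends the estimate to nearly circular errors and shows that strong uniqueness cannot be dropped.

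Section 7 concerns the algorithm without damping. We weaken the hypotheses of Tang's theorem, which we recover with its sweep of $n+1$ iterations. We then show that his observation on circular errors fails for general bases. For strongly unique problems it does hold locally, for most small perturbations of the basis of a certain kind. Related algorithms are compared in Section 8.

**2. Formulation.** Let $T$ be a compact metric space. Let $f,\varphi_1,\dots,\varphi_n:T\to\mathbb C$ be continuous and linearly independent over $\mathbb R$. For $\lambda\in\mathbb R^n$, write $\varphi=(\varphi_1,\dots,\varphi_n)$ and
$$p_\lambda=\lambda\cdot\varphi,\qquad E(\lambda,t)=f(t)-p_\lambda(t),\qquad \Phi(\lambda)=\max_t|E(\lambda,t)|,\qquad\|\lambda\|=\max_t|p_\lambda(t)| .$$
The function $\Phi$ is convex and 1-Lipschitz in this norm.

*Problem P.* Find $\lambda^*$ minimizing $\Phi$.

Put $h^*=\Phi(\lambda^*)>0$ and $E^*=E(\lambda^*,\cdot)$. A *pair* $s=(t,\alpha)$ consists of a point and an angle modulo $2\pi$. It defines the affine function
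$$c_s(\lambda)=\operatorname{Re}\big(e^{-\mathrm i\alpha}E(\lambda,t)\big)=c_s(0)-a_s\cdot\lambda,\qquad a_s=\operatorname{Re}\big(e^{-\mathrm i\alpha}\varphi(t)\big).$$
We have $\Phi=\max_sc_s$, and we call $s$ *extremal for* $\lambda$ if $c_s(\lambda)=\Phi(\lambda)$.

A *reference* $R$ consists of $n+1$ pairs such that the matrix $A$ with columns $(1,a_s)$ is nonsingular and the weights $r=A^{-1}y_0$ are nonnegative, where $y_0=(1,0,\dots,0)^T$. It determines $h$ and $\lambda$ by the equations $c_s(\lambda)=h$, $s\in R$. Since $\sum r_sc_s$ is the constant function $h$, we have $h\le h^*$. The algorithm is an ascent method for the dual problem.

*Problem D.* Maximize $h$ over all references.

The best approximation is *strongly unique* with constant $\gamma\in(0,1]$ if $\Phi(\lambda)\ge h^*+\gamma\|\lambda-\lambda^*\|$ for all $\lambda$. Let
$$K=\{a_s: s\text{ extremal for }\lambda^*\},\qquad S(\mu)=\max_{a\in K}(-a\cdot\mu).$$
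We use the following standard facts (cf. [10], [12]). The function $S$ is the directional derivative of $\Phi$ at $\lambda^*$, and $\Phi(\lambda^*+\mu)\ge h^*+S(\mu)$. The convex hull of $K$ contains $0$. Strong uniqueness holds if and only if $0$ is interior to this hull, that is, $S(\mu)>0$ for all $\mu\neq0$.

**3. A Damped Remez Algorithm.** The algorithm has one parameter $\kappa$, and $\kappa=\infty$ gives Tang's iteration.

> **Step 0** (*Initialization*). Choose $\kappa\in[2,\infty]$ and a reference $R_0$. Set $k=0$.
>
> **Step 1** (*Bounds*). Compute $h_k,\lambda_k$ from $R_k$. Let $b_k$ minimize $\Phi$ among $\lambda_0,\dots,\lambda_k$. Put $g_k=\Phi(\lambda_k)-h_k$ and $\sigma_k=\Phi(b_k)-h_k$. Stop if $\sigma_k=0$.
>
> **Step 2** (*Damping*). If $g_k\le\kappa\sigma_k$, put $\mu_k=\lambda_k$. Otherwise put $\mu_k=b_k+\tau(\lambda_k-b_k)$, where $\tau\in(0,1)$ is defined by $\Phi(\mu_k)=h_k+\kappa\sigma_k$.
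>
> **Step 3** (*Exchange*). Bring a pair $s_k$ extremal for $\mu_k$ into $R_k$ by the simplex ratio test, obtaining $R_{k+1}$. Increase $k$ and return to Step 1.

*Step 2.* A damped step costs one more search over $T$. For each $t$, the equation $|E(b_k+\tau(\lambda_k-b_k),t)|^2=(h_k+\kappa\sigma_k)^2$ is quadratic in $\tau$, and we need the least positive root over all $t$. Cutting on the segment towards a good point is an idea from Veinott's supporting hyperplane method [18]; see also [1].

*Step 3.* Ties in the ratio test are resolved lexicographically [5]. This means that the test is applied to the right side $y(\varepsilon)=y_0+A_0(\varepsilon,\varepsilon^2,\dots,\varepsilon^{n+1})^T$ for small $\varepsilon$, where $A_k$ is the matrix of $R_k$. The coordinates of the entering column sum to 1, so the test can be carried out. The components of $A_k^{-1}y(\varepsilon)$ are linearly independent polynomials, so no tie remains. Thus, for each $k$,
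$$A_k^{-1}y(\varepsilon)>0\quad\text{for all sufficiently small }\varepsilon>0.\tag{1}$$

Let $v_k=c_{s_k}(\lambda_k)-h_k$. In an undamped step $v_k=g_k\ge\sigma_k$. In a damped step $\lambda_k=\mu_k/\tau-(1/\tau-1)b_k$ and $c_{s_k}(b_k)\le h_k+\sigma_k$, so
$$v_k\ge\sigma_k+(\kappa-1)\sigma_k/\tau .\tag{2}$$
The difference $h_{k+1}-h_k$ is $v_k$ times the new weight. Hence $h_k$ is nondecreasing and $\sigma_k$ is nonincreasing. After a stop we set all later gaps equal to zero.

The gap $\sigma_k$ bounds both $\Phi(b_k)-h^*$ and $h^*-h_k$. Under strong uniqueness it also bounds $\gamma\|b_k-\lambda^*\|$.

**4. Progress in a Sweep.** With a continuum of extrema the weights need not stay away from zero, so a single exchange may achieve almost nothing. We first limit the length of a run of exchanges by an induction on the dimension. Such a reduction is in the spirit of Carasso and Laurent [2].

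**Lemma 1.** *Let $X$ be a Euclidean space of dimension $m+1$, let $y,z\in X$, and let $0<\epsilon\le1$. Let $B_0,\dots,B_q$ be $m$-tuples of vectors of length at most 1, where $B_{i+1}$ arises from $B_i$ by overwriting one entry with $w_i$. Suppose that each $B_i$ together with $z$ is a basis in which the $B_i$-coordinates of $y$ are positive. Let $u_i$ be the unit normal to $B_i$ with $\langle u_i,z\rangle>0$. If $\langle u_i,w_i\rangle\ge\epsilon$ for all $i<q$, then*
$$q<Q_m:=\lceil8/\epsilon\rceil^{m(m+1)/2}.$$

*Proof.* For $m=0$ we have $q=0$. Let $m\ge1$. If an entry survives $Q_{m-1}$ consecutive steps, project onto its orthogonal complement. This preserves the $u_i$ and all the hypotheses, with $m-1$ in place of $m$, contrary to the induction hypothesis. So every block of $Q_{m-1}$ steps overwrites all entries.

Write $y=x_i+\tau_iz$, with $x_i$ a positive combination of $B_i$. Then
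$$(\tau_i-\tau_{i+1})\langle u_i,z\rangle=\langle u_i,x_{i+1}\rangle>0 .$$
Hence the unit vectors $\hat x_i=x_i/|x_i|$ move monotonically along a half circle.

Consider a block ending at index $p$, during which they turn through an angle $\phi$. We have $\hat x_p=\sum_{j=1}^m\zeta_jw_{i_j}$, where $i_1>\dots>i_m$ belong to the block, $\zeta_j>0$, and $\sum\zeta_j\ge1$. For $l>j$ the vector $w_{i_l}$ belongs to $B_{i_j}$, and so is orthogonal to $u_{i_j}$. Also $\langle u_{i_j},\hat x_p\rangle=\langle u_{i_j},\hat x_p-\hat x_{i_j}\rangle\le\phi$. Therefore
$$\epsilon\zeta_j\le\phi+\sum_{l<j}\zeta_l ,$$
which gives $1\le\sum\zeta_j\le\phi(1+1/\epsilon)^m$. The number of disjoint blocks is thus less than $\pi(2/\epsilon)^m\le\lceil8/\epsilon\rceil^m$. ∎

We apply this under a slightly relaxed form of strong uniqueness. Suppose that, for some $\lambda^\circ$, $\gamma\in(0,1]$ and $\eta\ge0$,
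$$\Phi(\lambda)\ge\Phi(\lambda^\circ)+\gamma\|\lambda-\lambda^\circ\|-\eta\quad\text{for all }\lambda.\tag{H}$$
The *defect* of a pair is $d_s=\Phi(\lambda^\circ)-c_s(\lambda^\circ)\ge0$. Unless we say otherwise, $\lambda^\circ=\lambda^*$. Put
$$L(\beta)=(n+2)\lceil32\sqrt n/\beta\rceil^{(n+1)(n+2)/2}.$$

**Lemma 2.** *Assume* (H), *and let $\kappa\in[2,\infty]$, $0<\beta\le\gamma/7$ and $L=L(\beta)$. Suppose that $\sigma_{k+L}>\eta$ and that $s_k,\dots,s_{k+L-1}$ have defects at most $\bar d>0$. Then $\sigma_{k+L}\le\beta\bar d$, and all pairs in $R_{k+L}$ have defects at most $\bar d$.*

*Proof.* The algorithm is invariant under affine changes of parameters. By John's ellipsoid theorem we may therefore assume that $\lambda^\circ=0$ and $\|\lambda\|\le|\lambda|\le\sqrt n\,\|\lambda\|$, where $|\cdot|$ is the Euclidean norm. Then $|a_s|\le1$.

Let $k\le i<k+L$ and $\delta_i=\Phi(0)-h_i\ge0$. Since $\sigma_i>\eta$, (H) gives
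$$\delta_i+\gamma\|\lambda\|\le\Phi(\lambda)-h_i+\sigma_i\quad\text{for all }\lambda.\tag{3}$$
Taking $\lambda=b_i$ shows that $\delta_i$ and $\gamma\|b_i\|$ are at most $2\sigma_i\le2v_i$. In an undamped step, (3) gives $\gamma\|\lambda_i\|\le2v_i$. In a damped step it gives $\gamma\|\mu_i\|\le(\kappa+1)\sigma_i$, and so $\gamma\|\lambda_i\|\le(\kappa+3)\sigma_i/\tau$. By (2) and $\kappa\ge2$, in both cases
$$\delta_i\le2v_i,\qquad\gamma\|\lambda_i\|\le5v_i .$$
Consequently
$$d_s=\delta_i-a_s\cdot\lambda_i\le7v_i/\gamma\le v_i/\beta\qquad(s\in R_i).\tag{4}$$

Let $D_i$ be the maximum of $\bar d$ and the defects in $R_i$. For $k\le i\le k+L$ this sequence is nonincreasing and takes at most $n+2$ values. Suppose that $v_i\ge\beta D_i$ for all $k\le i<k+L$. Choose $L/(n+2)$ consecutive iterations on which $D_i$ has a constant value $D$. In $\mathbb R^{n+2}$ put
$$w_s=(1,a_s,-d_s/D)/\sqrt3,\qquad z=(0,0,1),\qquad y=(y(\varepsilon),0),$$
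with $\varepsilon$ so small that (1) holds for all the references involved.

The vector $U_i=(\delta_i,-\lambda_i,D)$ satisfies $\sqrt3\,\langle U_i,w_s\rangle=c_s(\lambda_i)-h_i$. It is therefore normal to the $w_s$ with $s\in R_i$, and $\langle U_i,w_{s_i}\rangle=v_i/\sqrt3$. Moreover,
$$|U_i|\le(2+5\sqrt n/\gamma+1/\beta)v_i\le2\sqrt n\,v_i/\beta .$$
This contradicts Lemma 1 with $m=n+1$ and $\epsilon=\beta/(4\sqrt n)$.

Hence $v_i<\beta D_i$ for some $i$. By (4), $D_i=\bar d$. Both assertions follow, since $\sigma_{k+L}\le\sigma_i\le v_i$. ∎

We shall need to know that the gap becomes small in the first place. We always have $\Phi(\lambda)\ge\max\{h^*,\|\lambda-\lambda^*\|-h^*\}$. So for every $\epsilon\in(0,1]$, (H) holds with $\gamma=\epsilon$ and $\eta=2\epsilon h^*$. All defects are at most $2h^*$, and Lemma 2 gives $\sigma_{L(\epsilon/7)}\le2\epsilon h^*$. In particular, for every $\kappa$,
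$$\sigma_k\to0,\qquad \sigma_{k_0}\le h^*\quad\text{for }k_0=L(1/14).\tag{5}$$

**5. Quadratic Convergence.** In place of smoothness and concavity we use the modulus
$$\omega(\rho)=\max_{\|\mu\|\le\rho}\big[\Phi(\lambda^\circ+2\mu)-2\Phi(\lambda^\circ+\mu)+\Phi(\lambda^\circ)\big].$$
It is nondecreasing, and $0\le\omega(\rho)\le2\rho$. Since $c_s(\lambda^\circ)=2c_s(\lambda^\circ+\mu)-c_s(\lambda^\circ+2\mu)$,
$$d_s\le\omega(\|\mu\|)\quad\text{whenever }s\text{ is extremal for }\lambda^\circ+\mu.\tag{6}$$

**Theorem 1.** *Assume* (H), *let $2\le\kappa<\infty$, and put $N=2L(\beta)$ with $\beta=\gamma^2/(8(\kappa+1)^2)$. For every initial reference and every $k\ge0$,*
$$\sigma_{k+N}\le\max\{\eta,\ \omega(\sigma_k/4)\}.$$
*In particular, under strong uniqueness, $\sigma_{k+N}\le\omega(\sigma_k/4)\le\sigma_k/2$.*

*Proof.* Assume $\sigma_{k+N}>\eta$, and put $L=L(\beta)$ and $\Lambda=(\kappa+1)/\gamma$. Step 2 ensures $\Phi(\mu_i)-h_i\le\kappa\sigma_i$. By (3), $\|\mu_i-\lambda^\circ\|\le\Lambda\sigma_i$ for $k\le i<k+N$, and by (6), $s_i$ has defect at most $\omega(\Lambda\sigma_i)$.

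Lemma 2 with $\bar d=2\Lambda\sigma_k$ gives $\Lambda\sigma_{k+L}\le2\beta\Lambda^2\sigma_k=\sigma_k/4$. So the next $L$ entering pairs have defects at most $\omega(\sigma_k/4)$. Apply Lemma 2 again, with $\bar d$ decreasing to this value. ∎

The rates follow by estimating $\omega$. Let $Z$ be the set of points where $|E^*|=h^*$.

**Theorem 2.** *Suppose that the best approximation is strongly unique with constant $\gamma$ and that $2\le\kappa<\infty$. Let $N$ be as in Theorem 1.*

(a) *If $|E^*|$ is constant, then $\sigma_{k+N}\le\sigma_k^2/(8h^*)$ for all $k$.*

(b) *Suppose that the data are Lipschitz and that $|E^*(t)|\le h^*-c\operatorname{dist}(t,Z)^m$ for some $c>0$ and some integer $m\ge2$. Then there is an $M$ such that $\sigma_{k+(m-1)N}\le M\sigma_k^2$ for all $k$. This applies to all continuous data on $[0,1]$ that are real-analytic on each of finitely many closed intervals covering $[0,1]$.*

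(c) *For arbitrary continuous data, $\sigma_k\le h^*k^{-ck}$ for $k\ge k_1$, where $c>0$ and $k_1$ depend only on $n,\gamma,\kappa$.*

Tang's smoothness and concavity assumptions give (b) with $m=2$, however many extreme points there are. For (c) we need a lemma. Write $\bar\omega(\rho)=\omega(\rho)/\rho$.

**Lemma 3.** *Let $0<\theta\le1$. In a positive sequence with $\rho_{j+1}\le\rho_j/2$, at most $(17/\theta)^{n+1}$ terms satisfy $\bar\omega(\rho_j)>\theta$.*

*Proof.* For $\|\nu\|\le1$ put $G_\rho(\nu)=(\Phi(\lambda^*+\rho\nu)-h^*)/\rho$. This lies in $[0,1]$, is 1-Lipschitz in $\nu$, and is nondecreasing in $\rho$ by convexity. Also $\bar\omega(\rho)=2\max_\nu(G_{2\rho}-G_\rho)$.

Take a $\theta/8$-net of the unit ball with at most $(17/\theta)^n$ points. If $\bar\omega(\rho_j)>\theta$, then $G_{2\rho_j}-G_{\rho_j}>\theta/4$ at some point of the net. The intervals $[\rho_j,2\rho_j]$ do not overlap, so each point serves fewer than $4/\theta$ times. ∎

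*Proof of Theorem 2.* We have
$$|E(\lambda^*+\mu,t)|^2=|E^*(t)|^2-2\operatorname{Re}\big(\overline{E^*(t)}\,p_\mu(t)\big)+|p_\mu(t)|^2 ,$$
and on $Z$ the middle term is at most $2h^*S(\mu)$.

In case (a), $Z=T$. Using $\Phi\le(\Phi^2+h^{*2})/(2h^*)$, we obtain
$$0\le\Phi(\lambda^*+\mu)-h^*-S(\mu)\le\|\mu\|^2/(2h^*).$$
As $S(2\mu)=2S(\mu)$, it follows that $\omega(\rho)\le2\rho^2/h^*$. Theorem 1 gives (a).

In case (b), compare $t$ with a nearest point of $Z$, at distance $x$. The bound for $|E|^2$ acquires the extra term $C\|\mu\|x-ch^*x^m\le C'\|\mu\|^{m/(m-1)}$. Together with $\omega(\rho)\le2\rho$, this yields $\omega(\rho)\le C''\rho^{m/(m-1)}$ for all $\rho$. Apply Theorem 1 $m-1$ times and use $(m/(m-1))^{m-1}\ge2$; the case $\sigma_k>1$ is trivial by monotonicity. For piecewise analytic data, $h^{*2}-|E^*|^2$ either vanishes identically on a piece or has there finitely many zeros of finite order. So a suitable $m$ exists.

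For (c), put $\rho_j=\sigma_{k_0+jN}/4$, which we may assume positive. Then
$$\rho_0\le h^*/4,\qquad\rho_{j+1}\le\rho_j\,\bar\omega(\rho_j)/4\le\rho_j/2.\tag{7}$$
For large $j$, Lemma 3 with $\theta=17(2/j)^{1/(n+1)}$ shows that at least half of $\rho_0,\dots,\rho_{j-1}$ have $\bar\omega\le\theta$. Hence $\sigma_{k_0+jN}\le h^*\theta^{j/2}$, which implies (c). ∎

*Example.* Let $F$ be analytic near the closed unit disk, and approximate it on the circle by complex polynomials of degree less than $m$. Suppose that an error $E^*=F-p^*$ has constant nonzero modulus on the circle and at least $m$ zeros inside. Then $p^*$ is the strongly unique best approximation, by the following standard argument.

If an approximant $p\ne0$ had $\operatorname{Re}(\overline{E^*}p)\ge0$ on the circle, then $p+\epsilon E^*$ would have no zeros there for any $\epsilon>0$. It would therefore have as many zeros inside as $E^*$. Letting $\epsilon\to0$ would give $p$ at least $m$ zeros, which is impossible. Thus $S(\mu)>0$ for $\mu\ne0$.

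For $F(z)=1/(z-a)$ with $|a|>1$, such an error is
$$E^*(z)=\frac{a^{1-m}}{1-|a|^2}\;z^{m-1}\,\frac{1-\bar az}{z-a}.$$
The circular example of [15] is $a=2+\mathrm i$, $m=3$, with $h^*=1/20$. For it, Theorem 2(a) reads $\sigma_{k+N}\le\frac52\sigma_k^2$.

**6. Discussion of the Assumptions.**

6.1. *Nearly Circular Error Graphs.* Concavity constants tend to zero as an error graph approaches a circle. The next theorem gives estimates that do not deteriorate in this limit.

**Theorem 3.** *Fix $\gamma\in(0,1]$ and $2\le\kappa<\infty$.*

(a) *Let $f_0$ have a strongly unique best approximation with constant $\gamma$, whose error has constant modulus $\bar h>0$. If $\max|f-f_0|\le\epsilon$, then the algorithm applied to $f$ satisfies*
$$\sigma_{k+N}\le\sigma_k^2/(8\bar h)+4\epsilon\quad\text{for all }k .$$

(b) *Let the $\varphi_l$ be real-analytic near $T=[0,1]$, and let $f(t,u)$ be real-analytic near $[0,1]\times[0,1]^p$. There is a constant $C$ with the following property. Whenever $f(\cdot,u)$ has $h^*>0$ and a strongly unique best approximation with constant $\gamma$, every run satisfies*
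$$\sigma_k\le\epsilon h^*\quad\text{for }0<\epsilon\le1/16\text{ and }k\ge C\log\log(1/\epsilon).$$

Part (a) does not require strong uniqueness for $f$ itself. In (b), the constant is independent of the number and flatness of the extrema.

*Proof.* (a) Let $\lambda^\circ$ be the best parameter for $f_0$. Passing from $f_0$ to $f$ changes $\Phi$ by at most $\epsilon$. So (H) holds with $\eta=2\epsilon$, and $\omega(\rho)\le2\rho^2/\bar h+4\epsilon$. Apply Theorem 1.

(b) We use three properties of globally subanalytic sets and functions [6]:

- The class is closed under first-order definitions.
- In such a family of functions of one variable, the number of intervals of monotonicity is uniformly bounded.
- Such a function that tends to $0$ at infinity is $O(x^{-a})$ for some $a>0$.

By the first property, the set of admissible $u$ and the function $\bar\omega_u(\rho)$ are globally subanalytic. So is
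$$W(x)=\sup_{u,\ \rho>0}\ \min_{[\rho,\,x\rho]}\bar\omega_u\qquad(x\ge1).$$
Lemma 3 shows that $W(x)\to0$. Hence $W(x)\le C_1x^{-a}$ for all $x\ge1$.

Split $[\epsilon h^*/4,h^*/4]$ into a bounded number of intervals $[\rho',\rho'']$ on which $\bar\omega_u$ is monotone. Consider the terms of (7) in one of them. Put $y_j=\log(\rho''/\rho_j)$ if $\bar\omega_u$ is nondecreasing there, and $y_j=\log(\rho_j/\rho')$ otherwise. In both cases $\bar\omega_u(\rho_j)\le W(e^{y_j})\le C_1e^{-ay_j}$. By (7),
$$\log(\rho_j/\rho_{j+1})\ge\max\{\log2,\ ay_j-\log C_1\}\ge a'(1+y_j)$$
with a fixed $a'\in(0,1)$. So $1+y_j$ increases geometrically in the first case and decreases geometrically in the second. It stays between $1$ and $1+\log(1/\epsilon)$. Each interval therefore contains $O(\log\log(1/\epsilon))$ terms. ∎

6.2. *Strong Uniqueness.* This assumption can fail in complex approximation [10], and it cannot be weakened to uniqueness. Take $n=1$ and $E(\lambda,t)=1+\mathrm i\lambda$. Start with the angles $-\vartheta$ and $2\vartheta$, where $\vartheta>0$ is small.

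Then $\lambda_0=\tan(\vartheta/2)$, and the exchange replaces $\vartheta$ by $-\vartheta/2$. The values $\Phi(\lambda_k)$ decrease, so damping never occurs, and $\sigma_k\sim\frac98\vartheta^24^{-k}$ for every $\kappa$. A similar bisection appears in [14].

**7. The Algorithm without Damping.**

7.1. *Extrema in General Position.* The following condition allows any number of extrema, of any shape.

*General position.* No $n$ or fewer vectors of $K$ have $0$ in their convex hull.

It is implied by Tang's nondegeneracy assumption. It also holds in real approximation from a Haar space.

**Theorem 4.** *Assume general position. Then the best approximation is strongly unique, and $g_k/\sigma_k$ is bounded along every run. A run with $\kappa=\infty$ is thus also a run with a finite $\kappa$, depending on the run, and Theorems 1 and 2 apply to it. If $Z$ has exactly $n+1$ points, then every run, for any $\kappa$, has a constant $M$ such that*
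$$\sigma_{k+n+1}\le M\omega(M\sigma_k)\quad\text{for all large }k .$$

Under Tang's hypotheses $\omega(\rho)=O(\rho^2)$, so the theorem contains his Theorem 2.

*Proof.* If $0$ were on the boundary of the hull of $K$, Carathéodory's theorem in a supporting hyperplane would contradict general position. This proves strong uniqueness.

Take $\lambda^*=0$ and assume that the run is infinite. By (5), $\delta_k=h^*-h_k=\sum r_sd_s\to0$. At any limit point of the references and weights we have $\sum r_sa_s=0$, and the pairs of positive weight are extremal for $\lambda^*$. By general position all $n+1$ limiting weights are positive. The limiting $a_s$ are affinely independent, since otherwise one of them could be eliminated.

So for large $k$ the weights are bounded away from zero and $A_k^{-1}$ is bounded. The defects in $R_k$ are then $O(\delta_k)$. The equations $d_s=\delta_k-a_s\cdot\lambda_k$ give $\|\lambda_k\|=O(\delta_k)$, whence
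$$g_k\le C\delta_k\le C\sigma_k .$$

Now let $Z$ have $n+1$ points. For large $i$, $R_i$ has exactly one pair near each of the $n+1$ extremal pairs. The entering pair $s$ and the leaving pair $s'$ must be near the same one, so $a_s-a_{s'}\to0$. Since $\|\lambda_i\|=O(v_i)$, for large $i$ we have
$$v_i=d_{s'}-d_s-(a_s-a_{s'})\cdot\lambda_i\le d_{s'}+v_i/2 .$$
Also $\|\mu_i\|\le g_i/\gamma$. By (6), the pairs entering at iterations $k,\dots,k+n$ have defects at most $\bar d=\omega(C\sigma_k/\gamma)$.

If one of them leaves during these iterations, then $\sigma_{k+n+1}\le2\bar d$. Otherwise they make up $R_{k+n+1}$, and $\sigma_{k+n+1}\le C\delta_{k+n+1}\le C\bar d$. ∎

7.2. *A Counterexample.* Damping cannot be omitted from Theorem 2.

**Theorem 5.** *There is a problem on $[0,1]$ with $n=3$, periodic $C^\infty$ data, a strongly unique best approximation and a circular error graph, on which some run with $\kappa=\infty$ has positive weights throughout and satisfies*
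$$h^*-h_k\ge c\,2^{-k}\quad\text{for all }k,$$
*with $c>0$. The same is true with nine strictly concave extrema in place of the circular error graph.*

*Proof.* Let $e_0,e_1,e_2$ be the unit vectors, with indices read modulo 3. Put $\chi=488/429$ and
$$P_j=e_j+\mathrm i(\chi e_j-e_{j+1}+e_{j+2}),\qquad U_j=-32(e_j+e_{j+1}),\qquad V_j=-\tfrac12e_j-2e_{j+1}.$$
Let $\psi:[0,1]\to\mathbb C^3$ be a smooth closed curve that visits these nine points and stays in their convex hull. Take $f=e^{2\pi\mathrm it}$ and $\varphi=-f\psi$. Then $|E(\lambda,t)|=|1+\lambda\cdot\psi(t)|$, with the bilinear product.

The origin is interior to the hull of the $e_j$ and $U_j$. So $\lambda^*=0$ is strongly unique and $|E^*|\equiv1$. By convexity, the search for an extremum reduces to comparing the nine points.

Measure angles from $\arg f(t)$. The points $U_j,V_j$ will carry the angle $0$, and $P_j$ a small angle $\theta_j>0$. The indices of the angles are not reduced modulo 3. Write $\tilde P_j=\operatorname{Re}(e^{-\mathrm i\theta_j}P_j)$ and $\delta=1-h$. The equations contributed by the three kinds of pair are
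$$\delta+\lambda\cdot\tilde P_j=1-\cos\theta_j,\qquad\delta+\lambda\cdot U_j=0,\qquad\delta+\lambda\cdot V_j=0.$$
Suppose that $\theta_1/\theta_0$ and $\theta_2/\theta_1$ lie in a short interval $I\subset(\frac12,1)$ centered at $\frac23$. We follow the algorithm through
$$R_0=\{P_0,P_1,U_0,V_2\},\quad R_1=\{P_0,P_1,U_0,V_0\},\quad R_2=\{P_0,P_1,P_2,V_0\},\quad R_3=\{P_1,P_2,U_1,V_0\}.$$
Here $R_3$ is $R_0$ with its indices advanced by one.

*Weights.* Modulo the plane spanned by $\tilde P_0$ and $\tilde P_1$, the vectors $U_0,V_0,V_2,\tilde P_2$ are congruent to $e_2$ times
$$32(\theta_0-\theta_1)+O(\theta_0^2),\qquad\tfrac12\theta_0-2\theta_1+O(\theta_0^2),\qquad-\tfrac12+O(\theta_0),\qquad1+O(\theta_0),$$
respectively. The signs are $+,-,-,+$. In each of $R_0,R_1,R_2$, a convex combination of the last two vectors therefore lies in that plane. It is within $O(\theta_0)$ of the segment $[U_0,V_0]$, so it is a negative combination of $\tilde P_0$ and $\tilde P_1$.

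The four vectors thus span $\mathbb R^3$ and have a positive dependence. Hence all four sets are references with positive weights. The ratio test must produce the stated sequence, provided that the entering pairs are as claimed.

*Entering pairs at $R_0$ and $R_2$.* Both systems remain nonsingular as $\theta_0\to0$. When the angle ratios equal $\frac23$, their solutions, and the values of $\lambda\cdot\operatorname{Re}\psi$ at the nine points, are as follows to leading order.

| | $R_0$, in units of $\theta_0^2/90$ | $R_2$, in units of $\theta_0^2/1134$ |
|---|---|---|
| $\delta$ | $32$ | $225$ |
| $P_0,P_1,P_2$ (components of $\lambda$) | $13,\ -12,\ 12$ | $342,\ 27,\ -113$ |
| $U_0,U_1,U_2$ | $-32,\ 0,\ -800$ | $-11808,\ \mathbf{2752},\ -7328$ |
| $V_0,V_1,V_2$ | $\mathbf{17.5},\ -18,\ -32$ | $-225,\ 212.5,\ -627.5$ |

Here $|1+\lambda\cdot\psi|=1+\lambda\cdot\operatorname{Re}\psi+O(\theta_0^4)$, and the maxima are strict. So for short $I$ and small $\theta_0$, the entering points are $V_0$ and $U_1$, each with angle $0$.

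*Entering pair at $R_1$.* Since the weights are positive, $\delta=O(\theta_0^2)$. Write $\lambda=(x_0,x_1,x_2)$. The equations of $U_0$ and $V_0$ give $x_0=-20\delta/32$ and $x_1=21\delta/32$. The other two become
$$\tfrac{12}{32}\delta+x_2\sin\theta_0=\tfrac12\theta_0^2+O(\theta_0^3),\qquad\tfrac{53}{32}\delta-x_2\sin\theta_1=\tfrac12\theta_1^2+O(\theta_0^3).$$
Hence
$$x_2=\frac{53\theta_0^2-12\theta_1^2}{2(53\theta_0+12\theta_1)}+O(\theta_0^2),$$
which is positive and of order $\theta_0$. Of the nine points, only $P_2$ has a positive $e_2$-coordinate in its real part. So $P_2$ enters, with angle $\theta_2=\chi x_2+O(\theta_0^2)$.

*Repetition.* As long as the ratios $q_j=\theta_{j+1}/\theta_j$ stay in $I$, the cycle repeats, and
$$q_{j+1}=G(q_j)+O(\theta_j),\qquad G(q)=\frac{\chi}{2q}\cdot\frac{53-12q^2}{53+12q}.$$
We have $G(\frac23)=\frac23$. Also $G'(\frac23)<-1$, because $qG(q)$ has negative derivative there. For short $I$, the map $G$ therefore sends the endpoints of $I$ strictly outside $I$, on opposite sides.

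Fix a small $\theta_0$ and regard the $q_j$ as continuous functions of $q_0$. If $q_j$ maps a closed interval onto $I$, then $q_{j+1}$ maps some closed subinterval onto $I$. A point common to these nested intervals gives a run with all $q_j\in I$. On that run $h^*-h_{3j}\ge c_1\theta_j^2\ge c_24^{-j}$, and monotonicity gives the assertion.

Finally, multiply all the data by a smooth periodic function with values in $(0,1]$. Let it equal 1 only at one parameter value for each of the nine points, with negative second derivative there. The run and strong uniqueness are unaffected. ∎

7.3. *Most Nearby Problems.* The example needs the singular limit of $R_1$. We now show that, near the optimum, few problems meet such references.

Replace $f$ by $E^*/h^*$, so that $\lambda^*=0$ and $h^*=1$. For $\xi\in\mathbb R^n$, let Problem $\mathrm P_\xi$ have the basis $\varphi_l-\xi_lf$. When an error function has several maximum points, let the choice among them depend only on the set of those points.

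**Theorem 6.** *Assume strong uniqueness and $\omega(\rho)=O(\rho^2)$; the latter holds for a circular error graph. There are positive constants $\epsilon_0,C,L$ with the following properties.*

*For $|\xi|\le\epsilon_0$, the optimal error of $\mathrm P_\xi$ is $f$. If $R_0$ consists of $n+1$ pairs with defects at most $D\in(0,\epsilon_0]$, there is a set $\Xi\subset\mathbb R^n$ of measure at most $CD^{1/4}$ such that the following holds. Whenever $|\xi|\le\epsilon_0$, $\xi\notin\Xi$ and $R_0$ is a reference for $\mathrm P_\xi$, the run from $R_0$ with $\kappa=\infty$ satisfies*
$$g_k\le CD_j^{3/4},\qquad\text{where }j=\lfloor k/L\rfloor,\quad D_j=D^{(4/3)^j}.$$

Since $(4/3)^3>2$, this is quadratic convergence in sweeps of $3L$ iterations.

*Proof.* In $\mathrm P_\xi$ the vector $a_s$ becomes $a_s-(1-d_s)\xi$, and $S(\mu)$ becomes $S(\mu)+\xi\cdot\mu$. For small $\xi$, the parameter $0$ is therefore strongly unique with a uniform constant $\gamma'$, and the defects are unchanged. Put $L=L(\gamma'/7)$.

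The error function of $\mathrm P_\xi$ is $(1+\xi\cdot\lambda)E(\lambda/(1+\xi\cdot\lambda),\cdot)$. By (6), its extremal pairs have defects $O(|\lambda|^2)$ for small $\lambda$.

Let $R$ be a reference for $\mathrm P_\xi$ with defects at most $\frac12$, so that $\frac12\le h\le1$. Let $A_\xi$ be its matrix, and let $\tilde A$ have columns $(1-d_s,a_s)$. Row operations give $\det\tilde A=h\det A_\xi$.

The coefficients $x$ of the error function divided by $h$, in the basis $f,\varphi_1,\dots,\varphi_n$, solve $x^T\tilde A=(1,\dots,1)$. So the entering pair depends on $R$ but not on $\xi$. While the defects remain at most $\frac12$, $R_k$ therefore belongs to a list of at most $(n+1)^k$ possibilities that is independent of $\xi$. Furthermore, nonnegativity of the weights places $\xi$ in the simplex with vertices $a_s/(1-d_s)$, whose volume is at most $2^{n+1}|\det\tilde A|$.

Let $\Xi$ be the union, over all $k$, of those simplices from the $k$th list for which $|\det\tilde A|<D_{\lfloor k/L\rfloor}^{1/4}$. Its measure is at most
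$$2^{n+1}L\sum_{j\ge0}(n+1)^{(j+1)L}D_j^{1/4}\le CD^{1/4}.$$

Let $\xi\notin\Xi$ and $jL\le k<(j+1)L$, and suppose that the defects in $R_k$ are at most $D_j$. Then $|\det A_\xi|\ge D_j^{1/4}$. Cramer's rule, applied to the equations for $1-h_k$ and $\lambda_k$, shows that both are $O(D_j^{3/4})$. Hence so is $g_k$.

The entering defect is $O(D_j^{3/2})$, which is at most $D_{j+1}$ if $\epsilon_0$ is small. So the supposition persists through the block. By Lemma 2, unless the algorithm has stopped, all defects in $R_{(j+1)L}$ are at most $D_{j+1}$. Induction completes the proof. ∎

**8. Comparison with Other Algorithms.** The Newton methods of Glashoff and Roleff [9] and of [15, Section 7] treat problems with fewer than $n+1$ extrema. So does the adaptive discretization of Seidel and Küfer [14], in the setting of semi-infinite programming. They rely on finitely many strictly concave extrema but not on strong uniqueness, so they complement Theorem 2.

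For real approximation, Kahan proved superlinear convergence at extrema of finite order, as reported in [15, Section 6.1]. Protasov and Kamalov [11] modify the exchange for real non-Chebyshev systems. The role of strong uniqueness in fast convergence was emphasized by Cromme [4].

The closest hypotheses are those of Charisopoulos and Davis [3], who minimize sharp semismooth functions superlinearly. The small defects in (6) are the same phenomenon as their semismoothness estimate. Their superlinear step needs only about $n$ subgradients, but it requires the optimal value. The algorithm here does not, and it produces certified lower bounds.

Gebken and Ulbrich [8] use higher-order cutting planes and nonlinear subproblems. Their superlinear rate counts only serious steps, except for certain finite maxima. Theorem 1 counts every exchange, also with a continuum of extrema.

**9. Conclusion.** With one damping rule, strong uniqueness suffices for superlinear convergence of the complex Remez algorithm, and for quadratic convergence in sweeps on circular and piecewise analytic problems. Neither the damping nor strong uniqueness can be omitted in general.

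Two questions remain. Our bound on the sweep length is exponential in $n^2\log n$, and we do not know its true size. Also, the counterexample uses a nonpolynomial basis and a special start. We have not decided whether the undamped algorithm converges quadratically from every start on circular polynomial problems.
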